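# The Limits of Clone-Robust Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models in Reinforcement Learning from Human Feedback (RLHF) can be protected against near-duplicate answers by reweighting the alternatives, as in the weighted MLE of Procaccia, Schiffer and Zhang. We determine, up to a lower-order factor, how much protection such weights can give. Suppose that the alternatives lie in the unit ball of $\mathbb R^d$, with $d\ge 6$, and that new ones are added within distance $\epsilon\le 1/d$ of old ones. Let $A=d\log(1/\epsilon)$. For every way of computing weights from the set of alternatives, we construct an instance with two annotators in which the additions reverse the order of two alternatives. The reward margin is $\Omega(\epsilon A/\log^{3/2}A)$ both before and after. Conversely, suitable weights keep every reward change below $O(\epsilon A)$. In particular, no weighting scheme makes the rewards Lipschitz in the clone distance, even in a fixed dimension.

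## 1 Introduction

An RLHF algorithm turns pairwise comparisons of answers into a reward function. The answers are usually sampled from language models, so some appear in many slightly different wordings. Ideally, the number of wordings would not affect the rewards.

Procaccia, Schiffer and Zhang (2025) formalize this requirement as *robustness to approximate clones* and show that the usual maximum likelihood estimator (MLE) violates it. Their remedy is to weight each alternative by the volume of its Voronoi cell. They prove that one clone at distance $\epsilon$ then changes the rewards by $O(\sqrt\epsilon)$, with a constant that depends on the existing alternatives. They close by proposing a comparison with other weighting schemes.

One might hope that better weights give a bound of $O(\epsilon)$ for all datasets and any number of clones, since each annotator values a clone within $O(\epsilon)$ of its original. This raises two questions:

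1. Does any weighting scheme achieve such a bound, at least in a fixed dimension?
2. What is the best guarantee as a function of both $\epsilon$ and the dimension?

### 1.1 Our Results

The answer to the first question is no. For the second, the best guarantee is $\epsilon A$, where $A=d\log(1/\epsilon)$, up to a factor $O(\log^{3/2}A)$.

Our main result is the lower bound, Theorem 3.1. It makes no symmetry, locality or computational assumption about the weights, and it allows them to be tuned to $\epsilon$. The hard instance has only two annotators. It changes the ranking of the alternatives, so the effect cannot be removed by adding a constant to all rewards. A short multiscale construction, Theorem 3.2, shows that the bound is nearly tight.

The lower bound comes from a geometric statement, Theorem 4.1. Any rule that selects a random point from a finite set must amplify some $\epsilon$-perturbation of the set by a factor of almost $d\log(1/\epsilon)$, measured in Wasserstein distance. The difficulty is to make one small perturbation move probability at many scales simultaneously.

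### 1.2 Related Work

Independence of clones is due to Tideman (1987). Its failure for the MLE reflects the connection between the MLE and Borda count (Siththaranjan et al., 2024). The survey of Halpern et al. (2026) states robustness with a tolerance that is uniform over sets of alternatives, as we do. Chazal et al. (2007) show that nearest-point projection is $1/2$-Hölder in $L^1$ as a function of the set. With the argument in Appendix C, this gives a uniform $O_d(\sqrt\epsilon)$ guarantee for Voronoi weights.

Berriaud and Wattenhofer (2025) and Berriaud et al. (2026) study clone-robust weights axiomatically. The Lipschitz constants in the latter paper may depend on the number of points. The former compares configurations with twofold and threefold symmetry to show that certain axioms conflict. Our basic configuration also compares these symmetries, but we need no symmetry axiom.

The closest earlier lower bound that we know concerns selecting a point from a convex body. There the optimal Lipschitz constant has order $\sqrt d$ and is attained by the Steiner point (Vitale, 1985; Przesławski and Yost, 1989). Taking barycenters connects that problem to ours. Unlike it, ours has no Lipschitz solution in a fixed dimension.

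Several familiar ideas inform the proofs. The basic configuration imitates the paradoxical decomposition of the boundary of a binary tree. Our braking cycle resembles swimming by a nonreciprocal stroke (Purcell, 1977). Summing transportation costs over scales is standard (see Charikar, 2002). The upper bound uses random radii, as do Calinescu et al. (2005) and Berriaud and Wattenhofer (2025).

## 2 Model

We use the model of Procaccia et al. (2025), taking the space of alternatives $\mathcal S$ to be the Euclidean unit ball of $\mathbb R^d$. Fix $K,\lambda>0$ and let $\sigma(z)=1/(1+e^{-z})$. A *population* is a finite set of annotators with $K$-Lipschitz rewards $r_i^*:\mathcal S\to\mathbb R$. The data on a finite nonempty set $\mathcal M\subset\mathcal S$ are representative, meaning that the algorithm receives the exact probabilities
$$p(x\succ y)=\mathbb E_i\,\sigma\big(r_i^*(x)-r_i^*(y)\big),\qquad x,y\in\mathcal M.$$

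**Definition 2.1.** A *weighting scheme* $w$ assigns to each $\mathcal M$ a probability distribution $w_{\mathcal M}$ on $\mathcal M$ with positive entries. Its *weighted MLE* $\hat r_{\mathcal M}$ is the minimizer of
$$-\sum_{x,y\in\mathcal M}w_{\mathcal M}(x)w_{\mathcal M}(y)\,p(x\succ y)\log\sigma(r(x)-r(y))+\frac\lambda2\sum_{x\in\mathcal M}w_{\mathcal M}(x)r(x)^2.$$

The objective is strongly convex. As Procaccia et al. observe, its first-order condition involves the weighted average win rate:
$$\mathrm{wAWR}_{\mathcal M}(x):=\sum_y w_{\mathcal M}(y)p(x\succ y)=\lambda\hat r_{\mathcal M}(x)+\sum_y w_{\mathcal M}(y)\,\sigma\big(\hat r_{\mathcal M}(x)-\hat r_{\mathcal M}(y)\big).\tag{1}$$
Within one instance, therefore, the win rate is an increasing function of the reward, with slope between $\lambda$ and $\lambda+1/4$.

**Definition 2.2.** A finite set $\mathcal M'\supseteq\mathcal M$ is an *$\epsilon$-cloning* of $\mathcal M$ if each of its points is within distance $\epsilon$ of $\mathcal M$. The *clone sensitivity* $\omega_w(\epsilon)$ is the supremum of $|\hat r_{\mathcal M}(x)-\hat r_{\mathcal M'}(x)|$ over all populations, all such pairs of sets, and all $x\in\mathcal M$.

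The original definition also asks that a clone and its original receive similar rewards. This holds for all weights. Indeed, win rates are $K/4$-Lipschitz, so (1) shows that $\hat r_{\mathcal M'}$ is $K/(4\lambda)$-Lipschitz.

## 3 Limits of Robustness to Approximate Clones

Throughout, $d\ge6$, $0<\epsilon\le1/d$ and $A=d\log(1/\epsilon)$. Logarithms are natural.

**Theorem 3.1.** *There is a constant $c>0$, depending only on $K$ and $\lambda$, with the following property. For every weighting scheme $w$, there are two annotators, a set $\mathcal M$, an $\epsilon$-cloning $\mathcal M'$, and alternatives $a,b\in\mathcal M$ such that*
$$\hat r_{\mathcal M}(a)-\hat r_{\mathcal M}(b)\ge\Delta\quad\text{and}\quad\hat r_{\mathcal M'}(b)-\hat r_{\mathcal M'}(a)\ge\Delta,\qquad\text{where }\ \Delta=c\,\epsilon\max\Big\{d,\frac{A}{\log^{3/2}A}\Big\}.$$
*In particular, $\omega_w(\epsilon)\ge\Delta$.*

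The proof is in Appendix B. The next theorem, proved in Appendix C, shows that little room remains.

**Theorem 3.2.** *For each $d$ and $\epsilon$, some weighting scheme satisfies $\omega_w(\epsilon)\le C\epsilon A$, where $C$ depends only on $K$ and $\lambda$.*

**Corollary 3.3.** *For every fixed $d\ge6$, as $\epsilon\to0$,*
$$\inf_w\omega_w(\epsilon)=\epsilon\,\big(\log(1/\epsilon)\big)^{1-o(1)}.$$
*Hence no weighting scheme has clone sensitivity $O(\epsilon)$.*

## 4 Stable Selectors

We now isolate the geometric obstruction. Write $d_H$ for Hausdorff distance. The Wasserstein distance $W(\mu,\nu)$ is the supremum of $\int f\,d\mu-\int f\,d\nu$ over $1$-Lipschitz functions $f$. Let $B$ be the unit ball of $\mathbb R^{d-1}$.

**Definition 4.1.** A *selector* assigns to every finite nonempty $X\subset B$ a probability measure $\mu_X$ on $X$. It is *$(\Lambda,\epsilon)$-stable* if, for all $X$ and $X'$,
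$$W(\mu_X,\mu_{X'})\le\Lambda\big(d_H(X,X')+\epsilon\big).$$

**Theorem 4.1.** *Every $(\Lambda,\epsilon)$-stable selector has $\Lambda\ge c\max\{d,A/\log^{3/2}A\}$, where $c>0$ is an absolute constant.*

The proof is in Appendix A. It constructs a random moving set whose points have bounded speed, but on which any selector must move its probability quickly. We describe the three main ideas here.

### One scale

There is a configuration that turns into two separated copies of itself when each point moves by $O(1/d)$. Place it beside a stationary copy, and call the two parts *teams*. Under a random labeling, the moving team has expected weight $1/2$ beforehand and $2/3$ afterward. Thus motion at speed $\eta$ makes probability jump between the teams at a rate of order $\eta d$.

### Many scales

We replace each moving point by a much smaller configuration of the same kind, and repeat this $L$ times. The transportation costs of the jumps add over the levels. Unfortunately, the velocities add as well. We can enforce a speed limit by no longer refining points that move too fast, but then we must keep the probability away from those points.

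### Braking and auditing

We push one team slightly forward while its weight should be $1/2$, and pull it back while its weight should be $2/3$. This has no net effect on any point, but it slows down the *selected* point on average.

A selector could defeat this brake by reacting to the push. We therefore occasionally run an *audit*, in which the push oscillates rapidly. The selector sees only the current set, so a reaction to the push also causes many jumps during an audit. An exponential potential balances these two possibilities and yields a cost of order $d/\sqrt{\log L}$ per level.

## 5 Discussion

Our bounds differ by a factor $O(\log^{3/2}A)$, and we do not know which of them is closer to the truth. We have not tried to minimize the dimension $6$.

The hard instances have exponentially many alternatives in $d$, and they add many clones at once. Smaller datasets or a single clone may admit better guarantees.

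Finally, the lower bound concerns weights computed from the alternatives. It does not cover weights that also use the comparisons, or algorithms of another form. For example, the score $\min_{y\in\mathcal M}p(x\succ y)$ changes by at most $K\epsilon/4$ under cloning, but it gives up the average win rate interpretation. Whether data-dependent weights can keep that interpretation and avoid the logarithm is left open.

## References

- D. Berriaud and R. Wattenhofer. Clone-robust weights in metric spaces: Handling redundancy bias for benchmark aggregation. arXiv:2502.03576, 2025.
- D. Berriaud, S. Wangsutthitham and R. Wattenhofer. Breaking the illusion of artificial consensus: Clone-robust weighting in arbitrary metric spaces. arXiv:2602.24024, 2026.
- G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 2005.
- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
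- F. Chazal, D. Cohen-Steiner and Q. Mérigot. Stability of boundary measures. arXiv:0706.2153, 2007.
- D. Halpern, E. Micha, A. D. Procaccia, B. Schiffer, I. Shapira and S. Zhang. AI alignment from social choice perspectives. arXiv:2606.21550, 2026.
- A. D. Procaccia, B. Schiffer and S. Zhang. Clone-robust AI alignment. arXiv:2501.09254, 2025.
- K. Przesławski and D. Yost. Continuity properties of selectors and Michael's theorem. *Michigan Mathematical Journal*, 1989.
- E. M. Purcell. Life at low Reynolds number. *American Journal of Physics*, 1977.
- A. Siththaranjan, C. Laidlaw and D. Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*, 2024.
- T. N. Tideman. Independence of clones as a criterion for voting rules. *Social Choice and Welfare*, 1987.
- R. A. Vitale. The Steiner point in infinite dimensions. *Israel Journal of Mathematics*, 1985.

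## A Proof of Theorem 4.1

Let $k=d-5$, so that $B\subset\mathbb R^{k+4}$. In this appendix, $c$ and $C$ denote positive absolute constants that may change from line to line. All random choices are from finite sets, so no measurability assumption on the selector is needed.

### A.1 The Basic Configuration

**Lemma A.1.** *There are an absolute constant $\gamma\in(0,1]$ and a random finite family of affine paths $x(\theta)$, $\theta\in[0,1]$, in the unit ball of $\mathbb R^{k+3}$, divided into teams 0 and 1, with the following properties. Write $X(\theta)$ for the set of positions at $\theta$.*

1. *Team 0 is stationary, and team 1 has speed at most $2/k$. The teams are always at least $\gamma$ apart.*
2. *Distinct points of $X(0)$ are at least $\gamma/k$ apart. At $\theta>0$, distinct paths are at least $\gamma\theta/k$ apart.*
3. *Fix any map assigning a probability measure on $X$ to each finite set $X$. The expected weight of team 1 is $1/2$ in $X(0)$ and $2/3$ in $X(1)$.*

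*Proof.* We first choose $N=2^{2k+3}$ vectors in the unit ball, each at distance at least $c_0$ from the span of any three or fewer earlier ones. The $c_0$-neighborhood of a three-dimensional subspace occupies at most a fraction $2^{(k+3)/2}c_0^k$ of the ball. There are at most $N^3$ subspaces to avoid, so a greedy choice succeeds with $c_0=2^{-18}$.

If $v$ is a combination of at most four of these vectors, the coefficient of the latest one is at most $\|v\|/c_0$ in absolute value. Remove that term and repeat. This gives an absolute $\gamma>0$ such that
$$\Big\|\sum_i a_iu_i\Big\|\ge2\gamma\max_i|a_i|\quad\text{for any four or fewer distinct vectors }u_i.\tag{2}$$

Assign vectors $u_z$ to the binary strings $z$ of length at most $2k+2$ by a uniformly random injection, called the *labeling*. For $r\in\{0,1,10,11\}$, $1\le l\le k$ and $y\in\{0,1\}^{l+k}$, put
$$x_{r,l,y}(\theta)=\frac{l-\theta}{k}\,u_{ry_1\cdots y_l}+\Big(1-\frac{l-\theta}{k}\Big)u_{ry},\qquad Y(r)=\{x_{r,l,y}(0)\}_{l,y}.$$
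Team 0 consists of the constant paths $x_{0,l,y}(0)$. Team 1 consists of the paths $x_{1,l,y}(\theta)$. The speed bound is immediate.

Two paths that differ in their team, in $l$, or in $y_1\cdots y_l$ involve four distinct strings. Some coefficient is at least $1/2$, so (2) puts them at distance at least $\gamma$. Any other pair differs by $(1-(l-\theta)/k)(u_{ry}-u_{ry'})$, with $\theta$ replaced by $0$ for team 0. This coefficient is at least $\theta/k$, and at $\theta=0$ it is either zero or at least $1/k$. This proves properties 1 and 2.

For property 3, write $y=y_1y'$. If $l\ge2$, then $x_{1,l,y}(1)=x_{1y_1,l-1,y'}(0)$. If $l=1$, then $x_{1,l,y}(1)=u_{1y_1y'}$, and these are exactly the points of $Y(1y_1)$ with index $l=k$. Hence
$$X(0)=Y(0)\cup Y(1),\qquad X(1)=Y(0)\cup Y(10)\cup Y(11).$$
In each union, the parts are disjoint and exchangeable under the random labeling. They therefore have equal expected weights. ∎

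### A.2 Swarms

Fix an integer $L$ larger than a sufficiently large absolute constant $L_0$, and set
$$R=\log L,\qquad Q=8kL^6,\qquad\Phi(V)=e^{R(\|V\|^2-1)}.$$
A velocity $V\in\mathbb R^{k+4}$ is *slow* if $\|V\|^2\le2$, or equivalently $\Phi(V)\le L$. Otherwise it is *fast*. Let $t_a=a/Q$, and call $[t_a,t_{a+1}]$ *step $a$*. The *middle steps* are those contained in $[1/4,3/4]$.

For each slow $V$ we define a random family of trajectories on $[0,1]$, called a *swarm*. Let $\kappa>0$ be a small absolute constant, fixed in the proof of Lemma A.2, and put
$$\Psi=\max\{1,\Phi(V)\},\qquad\eta=\frac{\kappa^2}{\sqrt{R\Psi}},\qquad h=\frac{\kappa^3}{R\Psi},\qquad H=\Big\lceil\frac{Q}{k\sqrt\Psi}\Big\rceil.$$
Note that $\kappa^2/L\le\eta\le1$. Fix a unit vector $e$ with $V=\|V\|e$, and identify $e^\perp$ isometrically with $\mathbb R^{k+3}$.

The pair $(\theta(t),\xi^\circ(t))$ equals $(0,0)$ outside $[1/4,3/4]$. During that interval it makes $k$ circuits of the rectangle
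$$(0,0)\to(0,h/k)\to(1,h/k)\to(1,0)\to(0,0).$$
Each side is traversed at constant speed in time $1/(8k)$, a whole number of steps. Steps on the first and third sides are *holding steps*.

Choose an offset $\xi$ as follows.

- **Plain run, with probability $39/40$.** Set $\xi=\xi^\circ$.
- **Audit, with probability $1/40$.** Draw $U$ uniformly from $\{0,\dots,2H-1\}$ and set $z_a=\operatorname{dist}(a+U,2H\mathbb Z)/H$. Set $\xi(t_a)=z_a\xi^\circ(t_a)$, and interpolate linearly.

Independently, draw the configuration of Lemma A.1. For each of its paths $x$, with team $\chi\in\{0,1\}$, the swarm contains the trajectory
$$t\longmapsto tV+\eta\,g(t)\,x(\theta(t))+\chi\,\xi(t)\,e,\qquad g(t)=\min\{4t,\,1,\,4-4t\}.$$
Every trajectory starts at $0$, ends at $V$, and is affine on each step.

By Lemma A.1, the teams are at least $\gamma\eta$ apart at each time in $[1/4,3/4]$. Call a step *regular* unless it is the first step, the last step, or a step on which $\theta$ leaves or reaches $0$. There are $2k+2$ irregular steps. On a regular step, either $\theta\equiv0$ and $g\ge4/Q$, or $\theta\ge8k/Q$ and $g=1$. Thus two trajectories either coincide throughout a regular step or stay at least $\gamma\eta/(kQ)$ apart during it.

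A *rule* assigns to each index $a$ and finite set $X$ a probability measure on $X$. Apply a rule to the swarm's set of positions at $t_a\in[1/4,3/4]$, and let $q_a$ be the weight of team 1. Define
$$\mathrm{Var}=\sum_{a\text{ middle}}|q_{a+1}-q_a|.$$
The next lemma says that every rule either decreases the weighted potential or moves weight between the teams.

**Lemma A.2.** *All trajectories have speed at most $2$. There are absolute constants $\alpha,c_1\in(0,1]$ and $C_1$, and random numbers $b_a\in[-L,L]$ that vanish outside the middle steps, with the following properties. Every velocity $V'$ of team $\chi$ on step $a$ satisfies*
$$\Phi(V')\le\Phi(V)+\alpha+\chi b_a.\tag{3}$$
*Moreover, every rule satisfies*
$$\alpha+\mathbb E\,\frac1Q\sum_{a\text{ middle}}q_ab_a\le-c_1+\frac{C_1\sqrt R}{k}\,\eta\,\mathbb E\,\mathrm{Var}.\tag{4}$$

*Proof.* **Velocities.** Let $\zeta_a$ and $\zeta_a^\circ$ be the slopes of $\xi$ and $\xi^\circ$ on step $a$. The latter is $8h$ on the first side, $-8h$ on the third side, and zero otherwise. In an audit,
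$$\zeta_a=\zeta_a^\circ z_{a+1}+Q\,\xi^\circ(t_a)(z_{a+1}-z_a).\tag{5}$$
In either kind of run, therefore,
$$|\zeta_a|\le8h+\frac{hQ}{kH}\le\frac{9\kappa^3}{R\sqrt\Psi}.$$
We have $V'=V+\chi\zeta_ae+v$, where $v\perp e$ and $\|v\|\le16\eta$. Consequently,
$$E:=R\big(\|V'\|^2-\|V\|^2\big)=2R\|V\|\chi\zeta_a+O(\kappa^4/\Psi),\qquad|E|\le C\kappa^3/\sqrt\Psi,$$
with constants independent of $\kappa$. For small $\kappa$ we have $|E|\le1$, and hence $\|V'\|\le2$. The inequality $e^E\le1+E+E^2$ gives (3), with
$$b_a=2R\|V\|\Phi(V)\zeta_a,\qquad\alpha=C_0\kappa^4,$$
where $C_0$ does not depend on $\kappa$. Fix $\kappa$ small enough that also $\alpha\le\kappa^3/10$ and $|b_a|\le\sqrt\Psi\le L$.

**Movement of weight.** Condition on the kind of run and on $U$. Suppose that $t_a\in[1/4,3/4]$, $\xi(t_a)=0$ and $\theta(t_a)\in\{0,1\}$. The set of positions is then a fixed affine image of $X(0)$ or $X(1)$, so the conditional mean of $q_a$ is $1/2$ or $2/3$, respectively. Applying this at both ends of the fourth side in each circuit gives
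$$\mathbb E\,\mathrm{Var}\ge k/6.\tag{6}$$

For a holding step $a$, let $q_a^\circ$ be $1/2$ on the first side and $2/3$ on the third. Let $\bar q_a$ be the mean of $q_a$ in a plain run. The rule's reaction to the offset is measured by
$$\delta=\frac1Q\sum_{a\text{ holding}}|\bar q_a-q_a^\circ|.$$

Condition on an audit and on $U$, and consider a holding step $a$ with $z_a=1$. The positions at $t_a$ are the same as in a plain run, so $q_a$ has conditional mean $\bar q_a$. On the first side, pair $a$ with the largest index $a'\le a$ at which $\xi$ vanishes. On the third side, pair it with the smallest such index $a'\ge a$. In both cases $t_{a'}$ lies on the same traversal of that side, so $q_{a'}$ has conditional mean $q_a^\circ$.

The intervals between paired indices share no steps, because $z$ vanishes between any two indices at which it equals $1$. Also, $\Pr(z_a=1)=1/(2H)$ in an audit. The triangle inequality and Jensen's inequality now give
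$$\mathbb E\,\mathrm{Var}\ge\frac1{40}\cdot\frac{Q\delta}{2H}\ge\frac{k\sqrt\Psi\,\delta}{160}.\tag{7}$$

**Braking.** The first sides contain $Q/8$ steps in total, and so do the third sides. In a plain run, the mean of $Q^{-1}\sum_aq_a\zeta_a$ is therefore at most
$$h\big(\tfrac12-\tfrac23\big)+8h\delta.$$

In an audit, the first term of (5) contributes at most $h$. For the second term, note that $q_a$ is determined by the labeling and $z_a$. Given these, the increment $z_{a+1}-z_a$ has mean zero when $0<z_a<1$, and it is negative when $z_a=1$. It equals $1/H$ when $z_a=0$, which has probability $1/(2H)$. The second term thus contributes at most $hQ/(2kH^2)\le h$ in expectation. Combining the two kinds of run,
$$\mathbb E\,\frac1Q\sum_aq_a\zeta_a\le-\frac{39}{40}\cdot\frac h6+8h\delta+\frac{2h}{40}\le-\frac h{10}+8h\delta.\tag{8}$$

**Conclusion.** If $\|V\|\ge1$, then $\Psi=\Phi(V)$ and $2R\|V\|\Phi(V)h\in[2\kappa^3,3\kappa^3]$. By (8), the left side of (4) is at most $-\kappa^3/10+24\kappa^3\delta$. By (7),
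$$\frac{\sqrt R}{k}\,\eta\,\mathbb E\,\mathrm{Var}\ge\frac{\kappa^2\delta}{160}.$$
If $\|V\|<1$, then $\Psi=1$ and the left side of (4) is at most $2$. By (6),
$$\frac{\sqrt R}{k}\,\eta\,\mathbb E\,\mathrm{Var}\ge\frac{\kappa^2}{6}.$$
In both cases, (4) holds with $c_1=\kappa^3/10$ and a sufficiently large $C_1$. ∎

### A.3 Nesting the Swarms

Let $\mu$ be a $(\Lambda,\epsilon)$-stable selector, and put $\tau_j=Q^{-3j}/2$. In this subsection and the next, assume that
$$\epsilon\le\tau_L\qquad\text{and}\qquad\Lambda\le kL.\tag{9}$$

Divide $[0,1/2]$ into closed intervals of length $\tau_j$, called *$j$-windows*. For $0\le j\le L$ we construct a moving set $X_t^j$. On each $j$-window it consists of finitely many affine trajectories, with identical trajectories identified. Some of these are designated *$j$-particles*.

Initially $X_t^0=\{0\}$, and this trajectory is the only $0$-particle. Given $X^j$, consider each $j$-particle $p$ with slow velocity $V_p$, on a window $[t^*,t^*+\tau_j]$. Replace it by the trajectories
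$$t\longmapsto p(t^*)+\tau_j\,x\big((t-t^*)/\tau_j\big),$$
where $x$ ranges over an independent swarm for $V_p$. Keep all other trajectories. This defines $X^{j+1}$. The $(j+1)$-particles are the restrictions of the new trajectories to those $(j+1)$-windows that lie in regular steps. Within a given $j$-window, we continue to write $t_a$ for the rescaled step times.

All speeds are at most $2$. Hence $t\mapsto X_t^j$ is $2$-Lipschitz in Hausdorff distance and stays in $B$. For $i\ge j$, the sets $X_t^i$ and $X_t^j$ agree at multiples of $\tau_j$, so
$$d_H(X_t^i,X_t^j)\le2\tau_j.\tag{10}$$

Particles are also *isolated*. Throughout its window, a $j$-particle is at distance at least $\Gamma\tau_j$ from every other trajectory of $X^j$, where
$$\Gamma=\frac{\gamma\kappa^2Q^2}{kL}.$$
This follows by induction. A $(j+1)$-particle is at distance at least $\gamma\eta\tau_j/(kQ)\ge\Gamma\tau_{j+1}$ from the rest of its swarm. It is at distance at least $(\Gamma-4)\tau_j\ge\Gamma\tau_{j+1}$ from everything else.

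For a $j$-particle $p$, let $m_p$ be the weight of $p(t^*)$ under $\mu_{X^j_{t^*}}$. If $p$ is slow and $j<L$, we also use the following notation.

- Let $m_p(t)$ be the weight of its swarm under $\mu_{X_t^{j+1}}$.
- For $t$ in the middle half of the window, let $y_p(t)$ be the weight of its team 1 under the same measure.
- Let $q_{p,a}=y_p(t_a)/m_p(t_a)$, and let $\mathrm{Var}_p$ be the corresponding variation. If $m_p(t_a)=0$, define $q_{p,a}$ using the uniform measure on the swarm's positions.

We need to read the team weights from the final set $X_t^L$. Let $s_p=\gamma\eta_p\tau_j$, where $\eta_p$ is the parameter of the swarm of $p$. Then $c\tau_j/L\le s_p\le\tau_j$, and in particular $s_p\ge16\tau_j/Q$. During the middle half, team 1 is at distance at least $s_p$ from the rest of $X_t^{j+1}$. Writing $D_{p,t}(x)$ for the distance from $x$ to this team at time $t$, set
$$f_{p,t}(x)=\min\big\{1,\ (2-4D_{p,t}(x)/s_p)_+\big\},\qquad\hat y_p(t)=\int f_{p,t}\,d\mu_{X_t^L}.$$

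**Lemma A.3.** *Fix a $j$-window with $j<L$. Summing over its slow particles, we have*
$$\sum_p|m_p(t)-m_p|\le C\Lambda/\Gamma\quad\text{for all }t\text{ in the window},\tag{11}$$
$$\sum_p|y_p(t)-\hat y_p(t)|\le C\Lambda L/Q^3\quad\text{for }t\text{ in its middle half},\tag{12}$$
$$\sum_p|y_p(t)-y_p(t_a)|\le C\Lambda L/Q\quad\text{for }t\text{ in a middle step }a.\tag{13}$$

*Proof.* In each case we apply stability to a signed sum of test functions, with signs chosen to produce the absolute values. Isolation makes their supports disjoint, so taking the sum does not increase the Lipschitz constant.

For (11), use radial functions equal to $1$ within distance $2\tau_j$ of $p(t^*)$ and to $0$ beyond distance $\Gamma\tau_j/3$. They can be taken $C/(\Gamma\tau_j)$-Lipschitz. The measures on $X_{t^*}^j$ and $X_t^{j+1}$ are at Wasserstein distance at most $3\Lambda\tau_j$.

For (12), use the functions $f_{p,t}$, which are $CL/\tau_j$-Lipschitz. By (10), the measures on $X_t^{j+1}$ and $X_t^L$ are at distance at most $3\Lambda\tau_{j+1}$.

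For (13), use $f_{p,t_a}$. Points move by at most $2\tau_j/Q\le s_p/8$ during a step, so this function is also the indicator of team 1 on $X_t^{j+1}$. The two measures are at distance at most $3\Lambda\tau_j/Q$. ∎

### A.4 The Total Movement of Weight

For a quantity $F(p)$, denote its expected weighted sum per window by
$$\langle F\rangle_j=2\tau_j\,\mathbb E\sum_{j\text{-particles }p}m_pF(p).$$
Let $T_j=\langle\mathbf 1_{\rm slow}\,\eta_p\mathrm{Var}_p\rangle_j$. We bound the sum of the $T_j$ from both sides.

**Lemma A.4.** $\sum_{j<L}T_j\le C\Lambda$.

*Proof.* Fix a realization and an $L$-window $[t,t']$. Consider the slow particles, of all levels $j<L$, whose middle halves contain $[t,t']$.

The gradient of $f_{p,t}$ vanishes outside the shell $s_p/4\le D_{p,t}\le s_p/2$. We claim that these shells are pairwise disjoint. Within one level, this follows from isolation. The shell of a $j$-particle is at distance at least $s_p/4>3\tau_{j+1}$ from $X_t^{j+1}$. By (10), the shell of a particle of any later level is within $3\tau_{j+1}$ of that set. This proves the claim. It follows that $\sum_p\pm s_pf_{p,t}$ is $4$-Lipschitz for every choice of signs.

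For a $j$-particle $p$, the functions $f_{p,t}$ and $f_{p,t'}$ agree on $X_{t'}^L$. Indeed, each point of that set is within $4\tau_{j+1}\le s_p/4$ of some trajectory of $X^{j+1}$ at both times. Both functions equal $1$ there if that trajectory is in team 1 of $p$, and both equal $0$ otherwise. Therefore
$$\sum_ps_p\,|\hat y_p(t')-\hat y_p(t)|\le4W(\mu_{X_t^L},\mu_{X_{t'}^L})\le12\Lambda\tau_L.$$
Summing over all $L$-windows and using the triangle inequality gives
$$\sum_{j<L}\gamma\tau_j\sum_{\text{slow }j\text{-particles }p}\eta_p\sum_{a\text{ middle}}|\hat y_p(t_{a+1})-\hat y_p(t_a)|\le6\Lambda.$$
Finally, $|m_pq_{p,a}-y_p(t_a)|\le|m_p-m_p(t_a)|$. Using (11) and (12) to replace $\hat y_p(t_a)$ by $m_pq_{p,a}$, we obtain
$$\sum_{j<L}T_j\le\frac{12\Lambda}{\gamma}+CLQ\Big(\frac\Lambda\Gamma+\frac{\Lambda L}{Q^3}\Big)\le C\Lambda.\qquad∎$$

**Lemma A.5.** $\sum_{j<L}T_j\ge ckL/\sqrt R$.

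*Proof.* Define
$$N_j=\langle1\rangle_j,\qquad F_j=\langle\mathbf 1_{\rm fast}\rangle_j,\qquad P_j=\langle\Phi(V_p)\rangle_j.$$
By (9), the right sides of (11) and (13) are $O(L^{-4})$. The fraction of irregular steps is $O(L^{-6})$. Hence
$$N_{j+1}\ge N_j-F_j-CL^{-3}.\tag{14}$$

Next consider a $(j+1)$-window starting at time $t$, within step $a$ of a slow $j$-particle $p$. By (3), the particles $p'$ arising from $p$ on this window satisfy
$$\sum_{p'}m_{p'}\Phi(V_{p'})\le m_p(t)\big(\Phi(V_p)+\alpha\big)+y_p(t)\,b_{p,a},$$
where the last term is omitted outside the middle steps. This also holds on irregular steps, where the left side is zero and the right side is nonnegative by (3).

Replace $m_p(t)$ by $m_p$, and $y_p(t)$ by $m_pq_{p,a}$. Their coefficients are $O(L)$, so (11) and (13) bound the error, summed over $p$, by $CL^{-3}$.

Now condition on the construction through level $j$ and on all swarms of this level other than that of $p$. Then $m_p$ is fixed, and $\mu_{X_{t_a}^{j+1}}$ depends only on $a$ and the current set of positions of this swarm. Thus the numbers $q_{p,a}$ come from a rule, and (4) applies. Averaging over windows, and using $\Phi>L$ for fast particles, gives
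$$P_{j+1}\le P_j-LF_j-c_1(N_j-F_j)+\frac{C_1\sqrt R}{k}T_j+CL^{-3}.\tag{15}$$

Put $Z_j=P_j-c_1(L-j)N_j$. From (14) and (15),
$$Z_{j+1}-Z_j\le-\big(L-c_1(L-j)\big)F_j+\frac{C_1\sqrt R}{k}T_j+CL^{-2}\le\frac{C_1\sqrt R}{k}T_j+CL^{-2}.$$
We have $Z_0=1/L-c_1L$ and $Z_L=P_L\ge0$. Summing over $j$ proves the lemma for $L\ge L_0$. ∎

### A.5 Completing the Proof

We first show that $\Lambda\ge cd$. Scale the configuration of Lemma A.1 by $k\epsilon\le1$. Its initial and final sets are then at Hausdorff distance at most $2\epsilon$. Use as a test function the distance to team 0, truncated at $\gamma k\epsilon$. Property 3 of the lemma gives $\gamma k\epsilon/6\le3\Lambda\epsilon$. Hence $\Lambda\ge\gamma k/18\ge cd$.

Now set
$$L=\Big\lfloor\frac{\log(1/\epsilon)}{50\log A}\Big\rfloor.$$
If $L\le L_0$, then $A/\log A=O(d)$, and the first bound suffices. Otherwise $Q\le A^7$, and so
$$Q^{3L}\le\epsilon^{-1/2}\le\frac1{2\epsilon}.$$
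This is the first assumption in (9). Either $\Lambda>kL$, or Lemmas A.4 and A.5 apply. In both cases,
$$\Lambda\ge\frac{ckL}{\sqrt{\log L}}\ge\frac{cA}{\log^{3/2}A}.\qquad∎$$

## B Proof of Theorem 3.1

**From weights to a selector.** For $X\subset B$, let
$$\mathcal M(X)=\{(\pm\tfrac12,\,x/2):x\in X\}\subset\mathcal S.$$
Define $\mu_X(x)$ to be the total weight under $w_{\mathcal M(X)}$ of the two alternatives associated with $x$. Let $\Lambda\epsilon$ be the supremum of $W(\mu_X,\mu_{X'})$ over $X\subseteq X'$ with $d_H(X,X')\le\epsilon$.

Any two sets at Hausdorff distance at most $\epsilon$ can be compared through their union, at cost $2\Lambda\epsilon$. For general $X$ and $X'$, interpolate linearly along all pairs $(x,x')\in X\times X'$ with $\|x-x'\|\le d_H(X,X')$. This joins the sets by $\lceil d_H(X,X')/\epsilon\rceil$ such moves. Thus $\mu$ is $(2\Lambda,\epsilon)$-stable, and Theorem 4.1 bounds $\Lambda$ from below.

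By the definition of $\Lambda$, there are sets $X\subseteq X'$ with $d_H(X,X')\le\epsilon$ and a $1$-Lipschitz function $f$ such that, after adding a constant to $f$,
$$\int f\,d\mu_X=g,\qquad\int f\,d\mu_{X'}=-g,\qquad g\ge\Lambda\epsilon/4.$$
The function $f$ takes both signs on $B$, so $|f|\le2$ there. Extend it from $B$ to $\mathbb R^{d-1}$ by composing with the projection onto $B$. Fix $x_0\in X$ and let
$$\mathcal M=\mathcal M(X),\quad\mathcal M'=\mathcal M(X'),\quad a=(\tfrac12,x_0/2),\quad b=(-\tfrac12,x_0/2).$$
Then $\mathcal M'$ is an $\epsilon$-cloning of $\mathcal M$.

**The two annotators.** Define
$$G(\beta,z)=\sigma(\beta-z)-\sigma(-\beta-z)=\frac{\sinh\beta}{\cosh\beta+\cosh z}.$$
This function is even in $z$, and $G(\beta,\beta)=\frac12\tanh\beta$. Fix $\beta=\min\{K,1\}/8$, and note that $\partial_zG(\beta,\beta)\ne0$. By the inverse function theorem, for a small $\rho>0$ depending only on $K$, we can solve
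$$G(\beta,z(x))=G(\beta,\beta)+\rho\big(f(x)-f(x_0)\big),\qquad G(\beta',\beta')=G(\beta,\beta)-\rho f(x_0),$$
with $z(x),\beta'\in[\beta/2,2\beta]$ and with $z$ being $\beta$-Lipschitz. In particular, $z(x_0)=\beta$. For $(s,v)\in\mathcal S$, set
$$r_1^*(s,v)=2s\,z(2v),\qquad r_2^*(s,v)=-2s\beta'.$$
Both functions have Lipschitz constant at most $4\sqrt2\,\beta\le K$.

For every alternative $y=(\pm\frac12,x/2)$, we now have
$$p(a\succ y)-p(b\succ y)=\tfrac12\big[G(\beta,z(x))-G(\beta',\beta')\big]=\tfrac\rho2f(x).$$
The difference between the weighted average win rates of $a$ and $b$ is therefore $\rho g/2$ on $\mathcal M$ and $-\rho g/2$ on $\mathcal M'$. By (1), the reward differences have these same signs, and their absolute values are at least
$$\frac{\rho g}{2(\lambda+1/4)}\ge\frac{\rho\Lambda\epsilon}{8\lambda+2}.$$
The lower bound on $\Lambda$ completes the proof. ∎

## C Proof of Theorem 3.2

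**The weights.** Let $s_j=2^{-j}$ and $J=\lceil\log_2(1/\epsilon)\rceil$. Given $\mathcal M$, start at $v_0=0$. For $j=1,\dots,J$, draw $\rho_j$ uniformly from $[s_j/2,s_j]$, and then draw $v_j$ uniformly from
$$\{v\in\mathbb R^d:\ \|v-v_{j-1}\|\le3s_j,\ \operatorname{dist}(v,\mathcal M)\le\rho_j\}.$$
Inductively, $\operatorname{dist}(v_{j-1},\mathcal M)\le2s_j$, so this region contains a ball of radius $s_j/2$. Output a point of $\mathcal M$ nearest to $v_J$, breaking ties lexicographically. Let $w_{\mathcal M}$ be the law of the output with probability $1-\epsilon$, and the uniform distribution on $\mathcal M$ with probability $\epsilon$.

**Stability of the weights.** Couple the processes for $\mathcal M$ and an $\epsilon$-cloning $\mathcal M'$, using the same radii. Suppose that they agree through $v_{j-1}$. Let $V(\rho)$ be the volume of the region for $\mathcal M$ with radius $\rho$. The region for $\mathcal M'$ contains it and has volume at most $V(\rho+\epsilon)$. The next points can therefore be coupled to differ with probability at most
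$$\log V(\rho_j+\epsilon)-\log V(\rho_j).$$
On $[s_j/2,\infty)$, the function $\log V$ is nondecreasing and grows by at most $d\log6$. Averaging over $\rho_j$ bounds the probability by $2d\epsilon\log6/s_j$.

If the processes first differ at step $j$, their points $v_J$ are at most $12s_j$ apart. The final rounding and the uniform mixture cost $O(\epsilon)$. Summing over $j$ gives
$$W(w_{\mathcal M},w_{\mathcal M'})=O(d\epsilon J)=O(\epsilon A).$$

**Stability of the rewards.** Write $r=\hat r_{\mathcal M}$ and $r'=\hat r_{\mathcal M'}$. Let $x$ maximize $r-r'$ on $\mathcal M$, and define
$$\psi(y)=p(x\succ y)-\sigma\big(r'(x)-r'(y)\big),\qquad y\in\mathcal M'.$$
Since $r'$ is $K/(4\lambda)$-Lipschitz, $\psi$ has Lipschitz constant at most $K'=K/4+K/(16\lambda)$. For every $y\in\mathcal M$, the choice of $x$ gives $r(x)-r(y)\ge r'(x)-r'(y)$. Applying (1) to both instances yields
$$\lambda\big(r(x)-r'(x)\big)\le\int\psi\,dw_{\mathcal M}-\int\psi\,dw_{\mathcal M'}\le K'\,W(w_{\mathcal M},w_{\mathcal M'}).$$
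The same argument at a minimizer of $r-r'$ bounds the difference in the other direction. Hence $\omega_w(\epsilon)\le C\epsilon A$. ∎
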